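# How Far the Series Solution of the Linear Free-Responding Model Extends Under Weber's Law

Claude

*Autonomous unpublished manuscript*

Norman (1966) expanded the asymptotic interresponse time distribution of his linear free-responding model in a Neumann series. He asked whether the series converges for enough values of the temporal discrimination parameter $\alpha$ to meet the needs of applications. This question is answered for a class of nondecreasing schedules that includes DRL and random-interval. It is assumed that nonreinforcement is weaker than reinforcement, that the two fixed response distributions have all moments, and that generalization obeys Weber's law with a bounded, compactly supported density and a negative mean logarithm.

There is an explicit critical value $\alpha_c$. Below it the series converges when the learning rate $\theta$ is small, and becomes exact as $\theta\to0$. Above it the series diverges for every $\theta$. In that range, omitting the residual from Norman's integral equation produces an error of order at least $1/\log^2\theta$. The sharp constant is found for the reinforcement probability, and the slow-learning limit is shown to contain a component that the series misses. The parameters that Norman fitted to a DRL-like schedule lie above the critical value.

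---

In the linear free-responding model an organism is represented by its interresponse time (IRT) distribution, which is transformed linearly after each response. Norman (1966) showed that the asymptotic distribution $I$ satisfies an integral equation with a residual term. He solved this equation by iteration and derived his approximations from the resulting series. His sufficient condition for convergence involves the unknown asymptotic reinforcement probability $p$. After stating it (his Theorem 5), he raised the question of its adequacy, and argued informally that a psychologically sensible $\alpha$ would probably satisfy it.

The present paper determines how far the series can be extended, under assumptions (A1)–(A3) below. The obstruction comes from Weber's law. On a logarithmic time scale, generalization makes successive copies of a reinforced IRT perform a random walk, and the schedule kills this walk at short IRT's. When $\alpha>\alpha_c$, the survivors sustain a part of the organism's behavior by themselves. Their contribution is governed by rare, very long IRT's, and it is not captured by any term of the series.

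Several related phenomena are known.

- A threshold at which a series solution loses mass occurs in Kingman's (1978) model of selection and mutation.
- Corrections of order $1/\log^2N$ to the speed of a front with $N$ particles were predicted by Brunet and Derrida (1997). They were proved for branching with selection by Bérard and Gouéré (2010), and for a noisy reaction-diffusion equation by Mueller, Mytnik, and Quastel (2011). The two sides of $\alpha_c$ resemble pushed and pulled fronts (see Tourniaire, 2021).
- The closest rigorous result known to me is that of Tough (2023). He proved, without a rate, that a Fleming–Viot system of Brownian particles with negative drift selects the minimal quasi-stationary distribution. Brunet and Derrida (2026) study the flux in a related system of biased walks.
- Schemes that resample their own past in order to approximate quasi-stationary distributions go back to Aldous, Flannery, and Palacios (1988). See also Benaïm and Cloez (2015) and Benaïm, Berah, and Germain (2026).

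These results do not apply to Norman's process, which has a constant step, geometrically fading memory, and continual input from two fixed distributions. Two devices are borrowed from this literature. One is the exponentially weighted sine function, used for example by Berestycki, Berestycki, and Schweinsberg (2013). The other is an unnormalized process whose mean evolves linearly, as in Lemma 2.1 of Tough.

## I. THE MODEL AND THE CRITICAL VALUE OF α

### A. Assumptions

Let $I_n$ be the organism's (random) IRT distribution after $n$ responses. The next IRT $t$ is drawn from $I_n$ and is reinforced with probability $u(t)$. Then

$$
I_{n+1}=\begin{cases}(1-\theta_0)I_n+\theta_0F_0&\text{without reinforcement,}\\ (1-\theta_1)I_n+\theta_1[(1-\alpha)F_1+\alpha L_t]&\text{with reinforcement.}\end{cases}\tag{1}
$$

Weber's law is the assumption that $L_t$ is the distribution of $tY$, where $Y$ has a fixed distribution $G$. Write $\theta=\theta_1$ and $\lambda=\theta_0/\theta_1$. Throughout the paper $\alpha,\lambda,\theta\in(0,1)$, and the following conditions are in force.

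**(A1)** $G$ has a bounded density with compact support in $(0,\infty)$. The variable $\xi=\log Y$ satisfies $E\xi<0$ and $P(\xi>0)>0$.

**(A2)** $u$ is nondecreasing and $u(0+)=0$. With $\bar u=\sup u$, we have $\bar u-u(t)=o((\log t)^{-2})$ as $t\to\infty$.

**(A3)** $F_0$ and $F_1$ have finite moments of all positive orders, and have densities that are both positive on some interval. Also $0<\int u\,dF_i<1$ for $i=0,1$.

The two conditions on $\xi$ hold whenever $G$ has mean one, as Norman assumes in his applications. Condition (A2) holds for DRL schedules, for DRL with partial reinforcement, and for the random-interval schedule $u(t)=1-e^{-\gamma t}$.

By Norman's Theorem 1, $EI_n$ converges in total variation to a distribution $I$ that does not depend on $I_0$. We take $I_0=F_0$ and put $p=\int u\,dI$. All ingredients other than $\theta$ are held fixed. The letter $C$ denotes positive constants that may change from line to line. They may depend on a previously fixed $\varepsilon$, but not on $\theta$, $n$, or $\ell$.

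Except in statements that mention $t$, functions and measures are transferred to the scale $x=\log t$ without change of name. Write $\mu(h)=\int h\,d\mu$, and let $\|\cdot\|$ be the supremum norm for functions and the total variation norm for measures. Choose $b$ with $|\xi|\le b$. Put

$$Lh(x)=Eh(x+\xi),\qquad Wh=u\,Lh,\qquad \varphi(z)=Ee^{z\xi}.$$

Operators act on measures by $(\mu W)(h)=\mu(Wh)$. By (A1), $\varphi$ has a unique minimum, at some $s>0$. Set

$$\rho=\varphi(s)<1,\qquad r=\bar u\rho,\qquad \sigma^2=\varphi''(s)/\rho .$$

### B. The Integral Equation and Its Series

Let $c(p)=\lambda(1-p)+p$. Norman's integral equation (his Eq. 15), with its residual omitted, is

$$c(\tilde p)\tilde I=\lambda(1-\tilde p)F_0+(1-\alpha)\tilde pF_1+\alpha\tilde IW,\qquad \tilde p=\tilde I(u).\tag{2}$$

The right side is $\tilde IA$, where

$$Ah=v_0F_0(h)+v_1F_1(h)+\alpha Wh,\qquad v_0=\lambda(1-u),\quad v_1=(1-\alpha)u .$$

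Note that $\mu(A1)=c(\mu(u))$ for every probability measure $\mu$. Norman's series (his Eq. 18, again without the residual) is

$$N_p=\sum_{k\ge0}\Big(\frac{\alpha}{c(p)}\Big)^kS_pW^k,\qquad S_p=\frac{\lambda(1-p)F_0+(1-\alpha)pF_1}{c(p)}.\tag{3}$$

His sufficient condition for convergence is $\alpha\bar u<c(p)$.

**LEMMA 1.** *Let $0<z\le s$ and $r_z=\bar u\varphi(z)$. There are $a,\delta>0$ such that $K_z=\max(ae^{zx}-1,1)$ satisfies $WK_z\le r_zK_z-\delta$. Consequently*

$$\sum_{k\ge0}r_z^{-k}W^k1\le C(1+e^{zx}).$$

*Proof.* Fix $u_1\in(r_z,\bar u)$, and choose $x_1$ so that $u\le r_z/6$ on $(-\infty,x_1]$. Write $w=ae^{zx}$ and $K=K_z$. Since $w-1\le K\le w+1$, we have $WK\le u(\varphi(z)w+1)$. Take $a$ large.

- If $x\le x_1$, then $WK\le r_z(K+2)/6\le r_zK-r_z/2$.
- If $x>x_1$ and $u(x)\le u_1$, then $WK\le u_1\varphi(z)w+1\le r_z(w-1)-1$, because $u_1\varphi(z)<r_z$ and $w$ is large.
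- If $u(x)>u_1$, then $K=w-1$ on $[x-b,x+b]$. Hence $WK=u(\varphi(z)w-1)\le r_zK-(u_1-r_z)$.

For the last assertion, apply $r_z^{-k}W^k$ to the inequality $\delta\le r_zK-WK$ and sum over $k$. Q.E.D.

It follows that the numbers

$$\gamma_i=\sum_{k\ge0}r^{-k}F_i(W^k1),\qquad i=0,1,$$

are finite. They exceed 1 and do not depend on $\alpha$, $\lambda$, or $\theta$. The concave quadratic

$$q(\alpha)=\lambda(1-\alpha r)\gamma_0+(1-\alpha)(\alpha r-\lambda)\gamma_1-(1-\lambda)\alpha r\tag{4}$$

is positive at $\lambda/r$. **The critical value $\alpha_c$ is its larger root.** Thus $\alpha_c>\lambda/r$. It can happen that $\alpha_c\ge1$, but Sect. V shows that $\alpha_c$ is small in cases of interest. Put

$$c_*=\alpha r,\qquad p_*=\frac{\alpha r-\lambda}{1-\lambda},$$

so that $c(p_*)=c_*$. When $\alpha>\lambda/r$, substitution in (3) gives

$$m:=N_{p_*}(1)=1+\frac{q(\alpha)}{(1-\lambda)\alpha r}.\tag{5}$$

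In this range, therefore, $\alpha>\alpha_c$ if and only if $m<1$.

## II. TEST FUNCTIONS

Call a probability measure *admissible* if it dominates $1-\alpha$ times some mixture of $F_0$ and $F_1$. Every $I_n$ is admissible. For every nonzero finite measure $\mu\ge0$, the measure $\mu A$ is a positive multiple of an admissible measure.

### A. Two Inequalities

Let $k_n\in\{0,1\}$ indicate reinforcement of the $n$th response. Put

$$D_n=\prod_{j\le n}(1-\theta_{k_j})^{-1},\qquad J_n=D_nI_n .$$

By (1), $J_{n+1}=J_n+D_nQ_{n+1}$. Here $Q_{n+1}$ is $\theta_{k_{n+1}}/(1-\theta_{k_{n+1}})$ times $F_0$ or $(1-\alpha)F_1+\alpha L_t$, according to the outcome. The conditional mean of $Q_{n+1}(h)$ given the first $n$ trials has the form $I_n(A_\theta h)$. When $\theta\le\frac12$, the measure $Q_{n+1}$ has mass at most $2\theta$, and

$$\theta Ah\le A_\theta h\le\theta(1+2\theta)Ah\qquad(h\ge0).\tag{6}$$

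In the same range of $\theta$, the limit $\chi=\lim n^{-1}E\log D_n$ satisfies

$$\theta c(p)\le\chi\le\theta c(p)+\theta^2 .\tag{7}$$

**LEMMA 2.** (a) *Suppose that $0\le h\le C(1+e^{sx})$ and that $\mu(h)$ is bounded away from zero over admissible $\mu$. Let $z_j=I_{j+1}(h)/I_j(h)$. Then, for every $\theta$,*

$$c(p)\le\liminf_{n\to\infty}\frac1n\sum_{j<n}E\left[\frac{I_j(Ah)}{I_j(h)}-\frac{(1-z_j)_+^2}{2\theta}\right].$$

(b) *Let $\theta\le\frac12$, $c'\ge0$, and let $h\ge0$ be bounded. Suppose that every admissible $\mu$ satisfies*

$$\mu(Ah)\ge c'\mu(h),\qquad \mu(h)\ge\|h\|/M>0.\tag{8}$$

*Put $c''=c'/(1+2\theta M)$. Then $\chi\ge\theta c''$. Moreover, conditionally on the past at any bounded stopping time $\tau$, the event*

$$\inf_{j\ge0}\{\log(D_{\tau+j}/D_\tau)-\theta c''j\}<-\log M-y$$

*has probability at most $e^{-y}$, for every $y>0$.*

*Proof.* (a) The conditional mean of $z_j-1$ is $\theta[I_j(Ah)/I_j(h)-c(I_j(u))]$. The sum $\sum_{j<n}\log z_j=\log[I_n(h)/I_0(h)]$ is bounded below uniformly in $n$. Now use $\log z\le z-1-(1-z)_+^2/2$ and $Ec(I_j(u))\to c(p)$.

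(b) We have $J_{n+1}(h)=J_n(h)(1+Y_n)$, where $0\le Y_n\le2\theta M$ and $Y_n$ has conditional mean at least $\theta c'$. Since

$$(1+Y_n)^{-1}\le1-Y_n/(1+2\theta M),$$

the process $e^{\theta c''n}/J_n(h)$ is a positive supermartingale. Also $D_{\tau+j}/D_\tau\ge J_{\tau+j}(h)/(MJ_\tau(h))$. The maximal inequality gives the probability bound. Taking $\tau=0$ gives $E\log D_n\ge\theta c''n-\log M-1$, and so $\chi\ge\theta c''$. Q.E.D.

### B. Positive Test Functions

Write $f\asymp g$ if $C^{-1}g\le f\le Cg$.

**LEMMA 3.** (a) *If $\alpha>\alpha_c$, there is a function $H\asymp1+e^{sx}$ with $AH\le c_*H-1$.*

(b) *If $\alpha<\alpha_c$, there is $p_0\in(\max(p_*,0),1)$ such that $N_{p_0}$ is a probability solution of (2) with $N_{p_0}(u)=p_0$. Put $c_0=c(p_0)$. There are $z\in(0,s)$ and $H$ with $1\le H\le C(1+e^{zx})$ and $AH=c_0H$.*

*Proof.* In this proof $p\in[0,1]$ is a free parameter with $c=c(p)\ge c_*$. Define

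$$R=\sum_{k\ge0}\alpha^kc^{-k-1}W^k,\qquad B_{ij}=F_i(Rv_j).$$

The $2\times2$ matrix $B$ has finite positive entries, by Lemma 1 and (A3). For a column vector $y\ge0$, the function $H_y=R(y_0v_0+y_1v_1)$ satisfies

$$AH_y-cH_y=\sum_jv_j\,(By-y)_j.\tag{9}$$

Let $\beta$ be the row vector $(\lambda(1-p),(1-\alpha)p)$. Then $N_p=(\beta_0F_0+\beta_1F_1)R$, and

$$\beta B=(\lambda N_p(1-u),\,(1-\alpha)N_p(u)).$$

Taking total masses in $cN_p=\beta_0F_0+\beta_1F_1+\alpha N_pW$ gives

$$N_p(u)-p=\frac c\alpha\,(N_p(1)-1),\qquad N_p(1-u)-(1-p)=\Big(1-\frac c\alpha\Big)(N_p(1)-1).\tag{10}$$

(a) Take $p=p_*$. Then $c/\alpha=r<1$ and $N_p(1)=m<1$. By (10), $\beta B<\beta$ in both coordinates, so $B$ has spectral radius less than 1. Choose $y\ge0$ with $(y-By)_j=F_j(K_s)$. By (9) and Lemma 1,

$$A(K_s+H_y)\le c_*(K_s+H_y)-\alpha\delta .$$

Take $H=(K_s+H_y)/(\alpha\delta)$. Lemma 1 also gives its order of growth.

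(b) The mass $N_p(1)$ is continuous on $[\max(p_*,0),1]$. At the left endpoint it exceeds 1. This follows from (5) if $p_*>0$, and from the first two terms of (3) otherwise. At $p=1$ it is less than $(1-\alpha)\sum\alpha^k=1$. Hence $N_{p_0}(1)=1$ at some interior point $p_0$.

By (10), $N_{p_0}$ solves (2) and $\beta B=\beta$. The Perron–Frobenius theorem gives $y>0$ with $By=y$, and then $AH_y=c_0H_y$ by (9). The function $H_y\ge(y_0v_0+y_1v_1)/c_0$ is bounded away from zero. Since $c_0>\alpha r$, we can choose $z<s$ with $\alpha r_z\le c_0$. Lemma 1 then bounds $H_y$ above. Q.E.D.

### C. Test Functions with a Cutoff

Let $\ell$ be large and $\omega=\pi/\ell$. The function $\operatorname{Im}\varphi(z+i\omega)/\omega$ is smooth in $(z,\omega^2)$ and equals $\varphi'(z)$ at $\omega=0$. By the implicit function theorem there is a real $s_\ell=s+O(\ell^{-2})$ for which $\rho_\ell=\varphi(s_\ell+i\omega)$ is real. Taylor's formula gives

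$$\alpha\bar u\rho_\ell=c_*-\frac{\kappa+o(1)}{\ell^2},\qquad \kappa=\frac{\pi^2\sigma^2c_*}{2}.\tag{11}$$

The function $e^{s_\ell x}\sin\omega x$ is an eigenfunction of $L$ with eigenvalue $\rho_\ell$. It is nonpositive on $[-b,0]$ and on $[\ell,\ell+b]$. Let $\psi_\ell$ equal this function on $[0,\ell]$ and vanish elsewhere. Then $\psi_\ell\asymp e^{sx}\sin\omega x$ on $[0,\ell]$, and

$$L\psi_\ell\ge\rho_\ell\psi_\ell\ \text{ everywhere},\qquad L\psi_\ell\le\rho_\ell\psi_\ell+C/\ell\ \text{ on }(-\infty,\ell-b].\tag{12}$$

For the second inequality, note that $L\psi_\ell=\rho_\ell\psi_\ell$ on $[b,\ell-b]$, and that $\psi_\ell\le C/\ell$ on $(-\infty,2b]$.

**LEMMA 4.** (a) *As $\ell\to\infty$, there are bounded, compactly supported functions $h_\ell\ge0$ with*

$$\alpha Wh_\ell\ge\Big(c_*-\frac{\kappa+o(1)}{\ell^2}\Big)h_\ell,\qquad F_i(h_\ell)\ge e^{-(s+o(1))\ell}\|h_\ell\|>0 .$$

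*Thus (8) holds with $c'=c_*-(\kappa+o(1))/\ell^2$ and $M=e^{(s+o(1))\ell}$.*

(b) *Let $\alpha>\alpha_c$ and $0<\varepsilon<1$. For all large $\ell$ there is a function $f_\ell$ with $H/\ell\le f_\ell\le CH$ and*

$$Af_\ell\le\Big(c_*-\frac{(1-\varepsilon)\kappa}{\ell^2}\Big)f_\ell\quad\text{on }(-\infty,\ell].$$

*Proof.* (a) By (A2) we can choose $x_0\to\infty$ with $x_0=o(\ell)$ and $\bar u-u(x_0)=o(\ell^{-2})$. By (12), the function $\psi=\psi_\ell(\cdot-x_0)$ satisfies $W\psi\ge u(x_0)\rho_\ell\psi$. Since $W$ is positive, so does $h_\ell=\sum_{j=0}^nW^j\psi$, for any $n$.

Fix an interval $[x_1,x_2]$ that is charged by both $F_i$ and has $u(x_1)>0$. Fix $\delta>0$ with $P(\xi>\delta)>0$, and take $n=\lceil(x_0+1-x_1)/\delta\rceil=o(\ell)$. A walk that starts in $[x_1,x_2]$ and has all its steps in $(\delta,b]$ visits $[x_0+1,x_0+1+b]$ within $n$ steps. There $\psi\ge1/(C\ell)$. Hence on $[x_1,x_2]$,

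$$h_\ell\ge[u(x_1)P(\xi>\delta)]^n/(C\ell)=e^{-o(\ell)}.$$

On the other hand, $\|h_\ell\|\le C(n+1)e^{s\ell}$.

(b) Let $\ell'=(1+\varepsilon/4)\ell$ and $\psi=\psi_{\ell'}$. By (A3), $F_i(\psi)\le C/\ell$. Thus (11) and (12) give a constant $C_1$ such that

$$A\psi\le\Big(c_*-\frac{(1-3\varepsilon/4)\kappa}{\ell^2}\Big)\psi+\frac{C_1}\ell\quad\text{on }(-\infty,\ell].$$

Put $f_\ell=\psi+(C_1+1)H/\ell$. On the same half-line,

$$Af_\ell-\Big(c_*-\frac{(1-\varepsilon)\kappa}{\ell^2}\Big)f_\ell\le-\frac{\varepsilon\kappa\psi}{4\ell^2}+\frac{CH}{\ell^3}-\frac1\ell .$$

For $x\le s^{-1}\log\ell$ we have $H\le C\ell$, so the third term outweighs the second. For $s^{-1}\log\ell\le x\le\ell$ we have $\psi\ge H\log\ell/(C\ell)$, so the first term outweighs the second. Q.E.D.

## III. CONVERGENCE AND ACCURACY OF THE SERIES

### A. The Region of Convergence

Norman's condition $\alpha\bar u<c(p)$ can be relaxed by the factor $\rho$, and no further.

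**THEOREM 1.** *If $\alpha r\le c(p)$, then $N_p$ has finite mass. If $\alpha r>c(p)$, then $N_p((0,t])=\infty$ for every $t$ with $u(t)>0$.*

*Proof.* The first assertion follows from Lemma 1. For the second, choose $\ell$ so that $\alpha Wh_\ell\ge c(p)h_\ell$. Every term of (3) then assigns at least $S_p(h_\ell)>0$ to $h_\ell$. Hence $N_p(h_\ell)=\infty$.

Suppose $u(x)>0$. From any point of the support of $h_\ell$, the walk can reach $(-\infty,x]$ in a bounded number of negative steps. Until it does so, $u\ge u(x)$. Therefore $h_\ell\le C\sum_{j\le n}W^j1_{(-\infty,x]}$ for some $n$. Since $N_pW^j\le(c(p)/\alpha)^jN_p$, the conclusion follows. Q.E.D.

It remains to decide on which side of this condition the true $p$ lies.

**THEOREM 2.** *Let $\alpha<\alpha_c$. There is $\eta>0$ such that $0\le p_0-p\le C\theta^\eta$ for all $\theta$. In particular, the series converges for all sufficiently small $\theta$.*

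*Proof.* Lemma 2(a), applied to the function $H$ of Lemma 3(b), gives $c(p)\le c_0$.

For the other direction let $h=(H-\delta e^{sx})_+$, with $\delta$ small. Since $Ae^{sx}\le c_0e^{sx}+C$ and $Ah\ge0$, we have $Ah\ge c_0h-C\delta$. Moreover $F_i(h)\ge\frac12$ and $\|h\|\le C\delta^{-z/(s-z)}$. Thus (8) holds with

$$c'=c_0-C\delta,\qquad M=C\delta^{-z/(s-z)}.\tag{13}$$

Take $\eta=1-z/s$ and $\delta=\theta^\eta$. Lemma 2(b) and (7) give $c(p)\ge c_0-C\theta^\eta$ for small $\theta$. Enlarging $C$ covers the remaining $\theta$. Finally, $c_0>c_*$, so Theorem 1 applies when $\theta$ is small. Q.E.D.

### B. The Lower Bound

The next theorem is the main result. Parts (i) and (iii) hold for every learning rate. Part (iii) applies to every solution of (2), however it is obtained.

**THEOREM 3.** *Let $\alpha>\alpha_c$.*

(i) *For every $\theta\in(0,1)$ we have $p<p_*$. Hence the series (3) diverges at every $t$ with $u(t)>0$.*

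(ii) *As $\theta\to0$,*

$$p_*-p\sim\frac{\pi^2s^2\sigma^2\alpha r}{2(1-\lambda)\log^2\theta}.\tag{14}$$

(iii) *Every probability solution $\tilde I$ of (2) has $\tilde I(u)\ge p_*$. There is a constant $C$ such that, for all such $\tilde I$ and all $\theta\in(0,1)$,*

$$\sup_t\big|I((0,t])-\tilde I((0,t])\big|\ge\frac1{C\log^2(2/\theta)}.$$

*Proof of (i).* Apply Lemma 2(a) to the function $H$ of Lemma 3(a). We have $I_j(AH)/I_j(H)\le c_*-1/I_j(H)$.

If $I_j(H)\le2F_0(H)$, this ratio is at most $c_*-1/C$. If $I_j(H)>2F_0(H)$, nonreinforcement gives $z_j\le1-\lambda\theta/2$, and nonreinforcement has conditional probability at least $(1-\alpha)\min_iF_i(1-u)>0$. In both cases the bracket in Lemma 2(a) has conditional mean at most $c_*-\theta/C$. Hence

$$c(p)\le c_*-\theta/C,\tag{15}$$

and Theorem 1 gives divergence.

*Proof of (ii).* Let $\Lambda=\log(1/\theta)$. We must show that $c_*-c(p)\sim\kappa s^2/\Lambda^2$. Fix a small $\varepsilon>0$.

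Apply Lemmas 4(a) and 2(b) with $\ell=(1-\varepsilon)\Lambda/s$. Then $\theta M=\theta^{\varepsilon+o(1)}$, and (7) gives

$$c_*-c(p)\le\frac{\kappa s^2+o(1)}{(1-\varepsilon)^2\Lambda^2}.\tag{16}$$

For the reverse inequality, divide the trials into consecutive blocks of length $T=\lfloor\Lambda^{9/4}/\theta\rfloor$. Put $V_n=\log D_n-\theta c_*n$. Call a block *steady* if, throughout the block, $V_n$ stays within $\varepsilon\Lambda$ of its value at the start of the block.

*Step 1. Most blocks are steady.* Apply Lemmas 4(a) and 2(b) with $\ell=\Lambda^{3/4}$. Both $\log M$ and $\theta T(c_*-c'')$ are $O(\Lambda^{3/4})$. Hence, from any stopping time in a block, the largest subsequent fall of $V$ within that block has conditional mean at most $C\Lambda^{3/4}$. In particular, a fall of more than $\varepsilon\Lambda$ from the start has probability at most $C\Lambda^{-1/4}$.

Let $q_j$ be the probability that $V$ rises more than $\varepsilon\Lambda$ above its starting value during the $j$th block. Use the preceding bound at the start of the block and at the first such rise. This gives

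$$E[V_{(j+1)T}-V_{jT}]\ge\varepsilon\Lambda q_j-C\Lambda^{3/4}.$$

The average over $j$ of the left side tends to $T(\chi-\theta c_*)$, which is at most $T\theta^2=o(1)$ by (7) and (15). Thus the upper long-run average of the probability that a block is unsteady is at most $C\Lambda^{-1/4}$.

*Step 2. A test function for one block.* Condition on the past at the start of a block. Restart the clock at 0 and renormalize so that $D_0=1$. Here $I_0$ is an arbitrary reachable state, and all constants will be independent of it. Put

$$Z_n=e^{-\theta c_*n}J_n(H),\qquad Z=Z_0 .$$

By (6) and Lemma 3(a), $EZ_n\le e^{2\theta^2n}Z\le2Z$ for $n\le T$. Define

$$w=\theta^{2\varepsilon}Z,\qquad y=s^{-1}\max(\log w,0),\qquad \ell=(1+4\varepsilon)\Lambda/s,\qquad c'=c_*-(1-\varepsilon)\kappa/\ell^2 .$$

We claim that there is a function $0\le f\le CH$ satisfying

$$Af\le c'f+Cw\quad\text{on }(-\infty,y+\ell],\tag{17}$$

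$$\mu(H)\le C\Lambda\,\mu(f)+Cw\quad\text{for }\mu=F_0,\ F_1,\ \text{or }L_t\text{ with }\log t\le y+\ell.\tag{18}$$

If $w\le1$, take the function $f_\ell$ of Lemma 4(b).

If $w>1$, then $w=e^{sy}$. Take $f=w\,\psi_{\ell'}(\cdot-y)$, where $\ell'=(1+\varepsilon/4)\ell$. Then $f\le Ce^{sx}$, so $F_i(f)\le C\le Cw$. Now (17) follows from (11) and (12). Also $H\le Cw$ on $(-\infty,y+1]$, $H\le C\Lambda f$ on $[y+1,y+\ell+b]$, and $F_i(H)\le Cw$. These three bounds give (18).

*Step 3. The loss in one block.* Let $\Omega_n$ be the event that $|V_j|\le\varepsilon\Lambda$ for all $j\le n$ and that the first $n$ log-IRT's of the block are at most $y+\ell$.

When $|V_n|\le\varepsilon\Lambda$, we have $I_n(H)\le\theta^{-\varepsilon}Z_n$. Markov's inequality and a union bound show that the probability that the block is steady but $\Omega_T$ fails is at most

$$CT\theta^{-\varepsilon}Ze^{-s(y+\ell)}\le C\Lambda^{9/4}\theta^{\varepsilon}=o(1).\tag{19}$$

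Put $a_n=E[1_{\Omega_n}e^{-\theta c_*n}J_n(f)]$. On $\Omega_n$ we have $D_n\le\theta^{-\varepsilon}e^{\theta c_*n}$. Hence (6) and (17) yield

$$a_{n+1}\le e^{-\theta(c_*-c')+2\theta^2}a_n+C\theta^{1+\varepsilon}Z,\qquad a_0\le CZ .$$

Let $\Delta=\theta T(c_*-c')$, which is of order $\Lambda^{1/4}$. Iteration gives

$$a_T\le CZ(e^{-\Delta}+\Lambda^{9/4}\theta^\varepsilon)\le CZe^{-\Delta}.$$

On $\Omega_T$, the measure $J_T-J_0$ is a positive combination, with total mass $D_T-1$, of the measures listed in (18). Therefore $J_T(H)\le Z+C\Lambda J_T(f)+CwD_T$ on this event, and

$$E[1_{\Omega_T}Z_T]\le Z\big(e^{-\theta c_*T}+C\Lambda e^{-\Delta}+C\theta^\varepsilon\big)\le C\Lambda e^{-\Delta}Z .$$

Write $g=P(\Omega_T)$. Apply Jensen's inequality separately on $\Omega_T$ and on its complement:

$$E\log\frac{Z_T}{Z}\le g\log\frac{C\Lambda e^{-\Delta}}g+(1-g)\log\frac2{1-g}\le-g\Delta+C\log\Lambda.\tag{20}$$

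*Step 4. Summation.* Return to the original clock, and average (20) over the blocks. The left sides telescope, and $\log(e^{-\theta c_*n}J_n(H))\ge V_n+\log\inf H$. By Step 1 and (19), the lower long-run average of $Eg$ is $1-o(1)$. Thus

$$T(\chi-\theta c_*)\le-(1-o(1))\Delta+C\log\Lambda=-(1-o(1))\Delta .$$

By (7),

$$c_*-c(p)\ge\frac{(1-\varepsilon)\kappa s^2-o(1)}{(1+4\varepsilon)^2\Lambda^2}.$$

Letting $\varepsilon\to0$ here and in (16) proves (14).

*Proof of (iii).* A solution satisfies $\tilde IA=c(\tilde p)\tilde I$, so it is admissible. Apply both sides to $h_\ell$ and let $\ell\to\infty$. This gives $c(\tilde p)\ge c_*$, that is, $\tilde p\ge p_*$. Since $u$ is monotone, integration by parts gives

$$p_*-p\le\tilde I(u)-I(u)\le\bar u\sup_t\big|I((0,t])-\tilde I((0,t])\big| .$$

Use (14) for small $\theta$ and (15) for the remaining $\theta$. Q.E.D.

### C. Long Interresponse Times

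Norman's approximations to the mean IRT (his Eqs. 64 and 67) depend on the learning rates only through $\lambda$. Above $\alpha_c$, no finite formula with this property can be accurate uniformly in $\theta$ when $G$ has mean one.

**THEOREM 4.** *Let $\alpha>\alpha_c$ and $0<\varepsilon<1$. There are $t_0$ and $C$ such that, for all sufficiently small $\theta$,*

$$I((t,\infty))\ge\frac1{Ct^s\log^3t}\qquad\text{for }t_0\le t\le\theta^{-(1-\varepsilon)/s}.$$

*If $G$ has mean one, then $s<1$, and the asymptotic mean IRT is at least $\theta^{-(1-s)/s+o(1)}$ as $\theta\to0$.*

*Proof.* Let $\ell=\log t$ and $h=f_\ell1_{(-\infty,\ell]}$. For admissible $\mu$ and large $\ell$, we have $\mu(h)\ge1/(C\ell)$. On $(\ell,\infty)$ we have $Ah\le\|h\|\le Ce^{s\ell}$. Lemmas 2(a) and 4(b) therefore give

$$c(p)\le c_*-(1-\varepsilon)\kappa/\ell^2+C\ell e^{s\ell}I((t,\infty)).$$

By (14), for small $\theta$ and $\ell\le(1-\varepsilon)\Lambda/s$,

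$$c_*-c(p)\le(1+\varepsilon)(1-\varepsilon)^2\kappa/\ell^2 .$$

The two coefficients of $\kappa/\ell^2$ differ by $\varepsilon^2(1-\varepsilon)>0$. This proves the tail bound.

If $G$ has mean one, then $\varphi(0)=\varphi(1)=1$, so $s<1$. The mean IRT is at least $tI((t,\infty))$. Take $t=\theta^{-(1-\varepsilon)/s}$, and then let $\varepsilon\to0$. Q.E.D.

## IV. THE IRT DISTRIBUTION OF A SLOW LEARNER

Above the critical value, the series evaluated at the limit $p_*$ is finite but has mass $m<1$. The next theorem identifies the missing part.

**THEOREM 5.** (a) *If $\alpha<\alpha_c$, then $\|I-N_{p_0}\|\to0$ and $\|I-N_p\|\to0$ as $\theta\to0$.*

(b) *If $\alpha>\alpha_c$, there is a unique probability measure $\nu$ with $\nu W=r\nu$, and*

$$\big\|I-N_{p_*}-(1-m)\nu\big\|\to0\qquad\text{as }\theta\to0 .$$

The limit in (b) solves (2) with $\tilde p=p_*$. Hence (14) is exactly the smallest error in the reinforcement probability that a solution of (2) can make. Two lemmas are needed for the proof.

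**LEMMA 5.** *Let $\bar c=c_0$ if $\alpha<\alpha_c$, and $\bar c=c_*$ if $\alpha>\alpha_c$. Then $\|IA-\bar cI\|\to0$ as $\theta\to0$.*

*Proof.* Fix a small $\varepsilon>0$. By (13) or Lemma 4(a), some function independent of $\theta$ satisfies (8) with $c'=\bar c-\varepsilon$ and a fixed $M$. If $\mu$ is admissible and $\tau\ge0$, then $\mu e^{\tau A}$ is a multiple of an admissible measure. Integrating (8) along this flow gives

$$\mu(e^{\tau A}1)\ge e^{(\bar c-\varepsilon)\tau}/M .$$

Let $1\le h\le2$ and $\Phi(\tau)=\mu(e^{\tau A}h)$. Apply the last inequality to the normalization of $\mu e^{(T-U)A}$. For $0<U<T$ it gives

$$\Phi(T)/\Phi(T-U)\ge e^{(\bar c-\varepsilon)U}/(2M).$$

Since $\Phi$ is a power series with nonnegative coefficients, $\tau\Phi'(\tau)/\Phi(\tau)$ is nondecreasing. Hence

$$\log\frac{\Phi(T)}{\Phi(T-U)}\le\frac{UT}{T-U}\,\frac{\Phi'(T)}{\Phi(T)} .$$

Choosing $U$ large and then $T$ large, we obtain $\Phi'(T)\ge(\bar c-2\varepsilon)\Phi(T)$, uniformly in $\mu$ and $h$. In other words, $v=Ah-(\bar c-2\varepsilon)h$ satisfies $\mu(e^{TA}v)\ge0$ for all admissible $\mu$.

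Let $k=\lfloor T/\theta\rfloor$. The process

$$J_{n+j}\big((1+A_\theta)^{k-j}v\big)/D_n,\qquad0\le j\le k,$$

is a martingale with increments $O(\theta)$, and its initial value is $I_n(e^{TA}v)+O(\theta)$. The negative part of $J_{n+k}(v)/D_n$ therefore has mean $O(\sqrt\theta)$. Since $D_{n+k}\ge D_n$, the same is true of $I_{n+k}(v)$. Letting $n\to\infty$ gives

$$I(Ah)-\bar cI(h)\ge-4\varepsilon-C\sqrt\theta .$$

Apply this to both $h$ and $3-h$, and use $I(A1)=c(p)\to\bar c$. It follows that $I(Ah)-\bar cI(h)\to0$ uniformly over $1\le h\le2$. Every function bounded by 1 has the form $2h-3$, so the lemma follows. Q.E.D.

For a step function $u$, the next lemma is a classical fact about killed random walks (compare Doney, 1998).

**LEMMA 6.** *At most one probability measure satisfies $\nu W=r\nu$.*

*Proof.* Let $g$ be the density of $\xi$. Such a $\nu$ equals $r^{-1}(u\nu)*g$, so it has a bounded continuous density. Let $f$ be this density multiplied by $e^{sx}$. Then

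$$f(x)=E\big[(u/\bar u)(x-\zeta)\,f(x-\zeta)\big],\tag{21}$$

where $\zeta$ has density $\tilde g(y)=e^{sy}g(y)/\rho$ and mean zero.

The density $\tilde g*\tilde g$ is continuous, and is positive on intervals on both sides of 0. Hence, for any $d$, some finite sum of convolution powers of $\tilde g$ is bounded away from zero on $[-d,d]$. Iterating (21) shows that $f(x)\ge C^{-1}\int_{x-d}^{x+d}f$ for large $x$, with $C$ depending on $d$. Also $f(x')\le C\int_{x'-b}^{x'+b}f$ for all $x'$. Thus $f(x+y)\le Cf(x)$ for bounded $y$ and large $x$. Since $\nu$ charges $\{u>0\}$, (21) makes $f$ positive at arbitrarily large points. It is therefore positive at all large points.

The functions $f(x+\cdot)/f(x)$ are thus locally bounded as $x\to\infty$. By (21) they are equicontinuous on compact sets. Any limit is a nonnegative continuous harmonic function for the walk with steps $-\zeta$. A mean-zero walk with a density returns infinitely often to every open interval (Chung and Fuchs, 1951). By martingale convergence the limit is constant. Hence $f(x+y)/f(x)\to1$, locally uniformly in $y$.

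Start this walk $X_j$ at $x$, and put $\Pi_j=\prod_{i=1}^ju(X_i)/\bar u$. By (21), $\Pi_jf(X_j)$ is a martingale. It is bounded up to the first passage time $\tau$ above a level $a>x$. Therefore

$$f(x)=(1+o(1))\,f(a)\,E\Pi_\tau\qquad(a\to\infty).$$

The factor $E\Pi_\tau$ does not depend on $f$. So any two solutions are proportional. Q.E.D.

*Proof of Theorem 5.* Let $\bar p$ be $p_0$ or $p_*$, according to the case. By Lemma 5 and the convergence $p\to\bar p$,

$$I=S_{\bar p}+(\alpha/\bar c)IW+o(1)\quad\text{in total variation.}\tag{22}$$

(a) Iterating (22) shows that $I$ dominates each partial sum of $N_{p_0}$, up to an error $o(1)$. Both $I$ and $N_{p_0}$ have mass one, so $\|I-N_{p_0}\|\to0$. Also $\|N_p-N_{p_0}\|\to0$, by dominated convergence.

(b) Here $\alpha/\bar c=1/r$. Since $u(-\infty)=0$, (22) shows that no mass escapes to $-\infty$ as $\theta\to0$. Iterating (22) $k$ times gives

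$$1\ge\big(u(x-kb)/r\big)^kI((x,\infty))-o(1).$$

Since $\bar u>r$, no mass escapes to $+\infty$ either.

The convolutions of $g$ with a tight family of subprobability measures form a relatively compact set in $L^1$. By (22), every sequence $\theta\to0$ therefore has a subsequence along which $I$ converges in total variation. The limit $I'$ is a probability measure with $I'=S_{p_*}+I'W/r$.

Iteration gives $I'\ge N_{p_*}$. The difference $I'-N_{p_*}$ has mass $1-m>0$, and it is an eigenmeasure of $W$ with eigenvalue $r$. This proves that $\nu$ exists, and Lemma 6 identifies the difference as $(1-m)\nu$. Q.E.D.

## V. APPLICATIONS

### A. Lean Random-Interval and DRL Schedules

Fix $u$ and consider the schedules $u(t/\tau)$, assuming (A3) for each. For random-interval, $\tau$ is the mean interreinforcement interval. For DRL it is the cutoff. The constants $r$ and $s$ do not depend on $\tau$. By Lemma 1,

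$$\sum_{k\ge1}r^{-k}W^k1\le Cu(x)(1+e^{sx})$$

for the fixed $u$. Translation by $\log\tau$ and dominated convergence show that $\gamma_0,\gamma_1\to1$ as $\tau\to\infty$. Then $q(\alpha)\to\alpha(\lambda-\alpha r)$. Consequently

$$\alpha_c\to\frac\lambda r,\qquad\text{and}\qquad1-m\to\frac{\alpha-\lambda/r}{1-\lambda}\quad\text{for }\alpha>\lambda/r .$$

Norman's theorem guarantees convergence for $\alpha<\lambda/\bar u$ without any knowledge of $p$. Theorem 1 extends this guarantee to $\alpha\le\lambda/r$. No further extension is possible. For any larger $\alpha<1$, the series diverges on every sufficiently lean schedule in the family, whatever the learning rate. Norman's estimates of $\lambda$ are of order $10^{-3}$ or smaller, so the guaranteed range is very short unless $r$ is also small.

For a fixed schedule, $\alpha_c\to1-1/\gamma_1>0$ as $\lambda\to0$. The present results are thus consistent with Norman's expansion about $\alpha=\lambda=0$. They show that the range of $\alpha$ over which its starting series is available shrinks to $(0,\lambda/r]$ as the schedule becomes lean.

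### B. The DRL-like Schedule Fitted by Norman

In his Sect. IV.C, Norman takes $u(t)=0.4$ for $t>6$ and $u(t)=0$ otherwise. The densities of $F_1$ and $F_0$ are $4te^{-2t}$ and $e^{-t/15}/15$, and $G$ is uniform on $[5/6,7/6]$. His parameters are $\alpha=\frac12$ and a value of $\lambda$ below $10^{-5}$. Conditions (A1)–(A3) hold, $s<1$, and

$$\tfrac56\le\rho\le\varphi(\tfrac12)=2\big[(7/6)^{3/2}-(5/6)^{3/2}\big]<0.9989 .$$

Start the multiplicative walk $t_k=tY_1\cdots Y_k$ at $t>6$, and let $\tau$ be the first $k$ with $t_k\le6$. The process $\rho^{-k}t_k^s$ is a positive martingale, and $t_\tau>5$. Hence $E\rho^{-\tau}\le(t/5)^s\le t/5$, and

$$\sum_{k\ge1}r^{-k}W^k1(t)=\frac{E\rho^{-\tau}-1}{1-\rho}\le910\Big(\frac t5-1\Big).$$

The sum vanishes for $t\le6$. Integration gives

$$\gamma_1\le1+910\cdot4e^{-12}<1.023,\qquad\gamma_0\le1+910\cdot3.2e^{-0.4}<2000 .$$

Since $\alpha r\ge1/6$, it follows from (4) and (5) that

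$$m\le\frac{\lambda\gamma_0}{\alpha r}+(1-\alpha)\gamma_1<0.64 .$$

These parameters therefore lie above the critical value. The series diverges at every $t>6$, for every $\theta_1\in(0,1)$. In the slow-learning limit, more than a third of all responses belong to the component $\nu$, and the mean IRT tends to infinity.

The boundary case $\alpha=\alpha_c$ has not been treated here. The exponent in Theorem 2 and the lower bound for the mean in Theorem 4 are not claimed to be sharp.
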